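# Approximation of functions by perceptron networks with quantized output weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-hidden-layer Heaviside networks on the unit cube in dimension $d\ge2$. The number of hidden units and the size of the parameters are unlimited, but the output weights are integer multiples of a step $h\le1$. For $h=1$, every such network has $\mathcal L_2$-error greater than $1/20$ on the conjunction of two threshold tests. For a fixed smooth bump contracted to a width below a constant multiple of $h$, the best $\mathcal L_2$-approximation is zero; for $d=2$ this threshold has the right order. For $2\le p<\infty$, a bounded function of locally bounded variation is an $\mathcal L_p$-limit of such networks if and only if it is computed exactly, up to a null set, on every interior cube. An analogous theorem holds for all $0<p<\infty$ for networks with real weights that take a bounded number of values. In contrast, for $0<p<1$ quantized networks approximate every $\mathcal L_p$-function with values in $h\mathbb Z$.

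**Keywords**

Heaviside perceptron, Quantized weights, Best approximation, Localized approximation, Wave equation, Kakeya set.

## 1 Introduction

We ask which functions on the $d$-dimensional cube can be approximated in the mean by one hidden layer of Heaviside perceptrons, when the weights of the linear output unit have a fixed precision. With real weights, all $\mathcal L_p$-functions can be approximated (Leshno et al., 1993). With integer output weights, a limit must be integer-valued. For $d=1$ this is the only restriction. We show that for $d\ge2$ it is far from the only one.

The known restrictions come from bounding the number $k$ of hidden units. Chui et al. (1994) proved that characteristic functions of cubes cannot be approximated with $k$ fixed. Kůrková (1994) proved that the functions computable with $k$ units form a closed subset of $\mathcal L_p$. Extending an observation of Blum and Li (1991), she also showed that they are *balanced*: around a vertex, the sum of the values on two antipodal sectors does not depend on the pair. Kainen et al. (2003) established the existence of best approximations. More recent work treats exact representation (Khalife et al., 2024) and lower bounds on rates (Siegel and Xu, 2024; Kong et al., 2025). These lower bounds tend to zero as $k$ grows. Balance gives a bound independent of $k$ in the supremum norm, but it cannot do so in $\mathcal L_p$, where balanced functions are dense.

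Results on quantization are mostly positive. Leonardi and Spallanzani (2020) and Güntürk and Li (2021) obtained universality with several hidden layers. Park et al. (2024) studied inputs from a finite grid; their necessary condition concerns the set of attainable output values. Borodin and Shklyaev (2023) survey the density of sums with unit coefficients in Banach spaces. We know of no earlier $\mathcal L_p$ lower bound for Heaviside networks with free hyperplanes that is independent of $k$ and applies to a target whose values are all attainable.

Here we prove such bounds. We also show that, for bounded targets of locally bounded variation, Kůrková's conclusion that a limit of networks is a network holds locally with no bound on $k$. It suffices to quantize the output weights, if $p\ge2$, or to bound the number of values that the networks take. An example shows that the statement for quantized weights fails completely when $p<1$. For quantized weights we do not settle the range $1\le p<2$.

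The lower bounds rest on one observation. Under the wave equation, a perceptron splits into two translated perceptrons of half the height. Twice the solution operator therefore preserves integer output weights. This operator is local and bounded in $\mathcal L_2$, so it sends every limit of integer networks to an integer-valued function. A corner, however, emits a diffracted wave with a continuum of values.

Section 2 contains the lower bounds and Section 3 the results on closures. Section 4 compares perceptrons with other types of units. All proofs are collected in Section 5.

## 2 Best approximation with quantized output weights

Throughout, $d\ge2$, $I=[0,1]$, and functions equal almost everywhere are identified. Let $\vartheta(t)=1$ for $t\ge0$ and $\vartheta(t)=0$ otherwise. Following Kůrková (1994), we write $\mathcal P_d(\vartheta)$ for the set of all finite sums

$$\sum_{i=1}^k w_i\,\vartheta(v_i\cdot x+b_i),\qquad w_i,b_i\in\mathbb R,\quad v_i\in\mathbb R^d,$$

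and $\mathcal P_d(\vartheta,k)$ for the sums with at most $k$ terms. We call these functions *networks*.

For $h>0$, let $\mathcal Q_d(h)$ consist of the networks with all $w_i\in h\mathbb Z$. No condition is placed on $k$, $v_i$, $b_i$ or the size of $w_i$. This set is an additive group, invariant under affine changes of variables. We write $\|\cdot\|_2$ for the norm of $\mathcal L_2(I^d)$ and put

$$E_h(f)=\inf\{\|f-g\|_2;\ g\in\mathcal Q_d(h)\}.$$

**Theorem 2.1** *Let $f_0(x)=\vartheta(x_1-\frac12)\,\vartheta(x_2-\frac12)$. For every $d\ge2$,*

$$E_1(f_0)>\frac1{20}.$$

*Moreover, there is an absolute constant $c>0$ such that $E_h(f_0)\ge ch$ for every $h\in(0,1]$.*

The next theorem shows that the precision of the output weights limits the spatial resolution of the network, although the hyperplanes may be placed with infinite precision. Let $o$ be the centre of $I^d$. For $F:\mathbb R^d\to\mathbb R$ put $F_\delta(x)=F((x-o)/\delta)$.

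**Theorem 2.2** *For every $d\ge2$ and every smooth compactly supported $F$ on $\mathbb R^d$ there are positive constants $c_F,C_F$ such that the following hold for all $h,\delta\in(0,1]$.*

*(i) If $\delta\le c_Fh$, then every $g\in\mathcal Q_d(h)$ satisfies*

$$\|F_\delta-g\|_2^2\ \ge\ \|F_\delta\|_2^2+\tfrac12\|g\|_2^2 .$$

*In particular, zero is the unique best approximation of $F_\delta$.*

*(ii) If $d=2$, then $E_h(F_\delta)^2\le C_F\,h\delta$.*

**Corollary 2.3** *Let $F\in\mathcal L_2(\mathbb R^d)$ and let $h,\delta$ vary in $(0,1]$. For every $d\ge2$, the normalized error $\delta^{-d/2}E_h(F_\delta)$ tends to $\|F\|_{\mathcal L_2(\mathbb R^d)}$ as $\delta/h\to0$. For $d=2$, it tends to $0$ as $h/\delta\to0$.*

Thus, in the plane, the characteristic function of a square of side $\delta$ is approximable with small relative error when $\delta\gg h$. When $\delta\ll h$, no network does appreciably better than zero. We do not claim that this threshold is sharp for $d\ge3$.

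## 3 Closures of sets of networks with unbounded number of hidden units

For $0<p<\infty$, let $cl_{\mathcal L_p}$ denote closure in $\mathcal L_p(I^d)$. When $p<1$, the metric is $\int|f-g|^p$.

We call $f$ *regular* if it is bounded and of locally bounded variation in $(0,1)^d$. The second condition means that its distributional gradient is a locally finite measure there. Characteristic functions of sets of finite perimeter are regular. We say that $f$ is *locally in* a set $\mathcal F$ if, on every closed cube contained in $(0,1)^d$, it agrees with some element of $\mathcal F$.

**Theorem 3.1** *Let $d\ge2$, $h>0$ and $2\le p<\infty$. A regular function belongs to $cl_{\mathcal L_p}(\mathcal Q_d(h))$ if and only if it is locally in $\mathcal Q_d(h)$.*

This has a consequence for real weights. Let $\mathcal V_d(m)$ be the set of networks that take at most $m$ values on $I^d$ outside a null set. The values may depend on the network. Clearly $\mathcal P_d(\vartheta,k)\subseteq\mathcal V_d(2^k)$. But already $\mathcal V_d(2)$ contains networks with arbitrarily many crossing hyperplanes, such as $\lfloor nx_1+nx_2\rfloor-\lfloor nx_1\rfloor-\lfloor nx_2\rfloor$.

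**Theorem 3.2** *Let $d\ge2$, $m\ge1$ and $0<p<\infty$. A regular function belongs to $cl_{\mathcal L_p}(\mathcal V_d(m))$ if and only if it takes at most $m$ values and is locally in $\mathcal P_d(\vartheta)$.*

Regularity cannot be omitted. For every measurable $A\subseteq I$, the function $\chi_A(x_1)$ lies in the closures of $\mathcal Q_d(1)$ and $\mathcal V_d(2)$. Taking for $A$ a union of intervals accumulating only at $0$ shows that "locally" cannot be omitted either.

**Corollary 3.3** *Let $f$ be a regular function in one of the closures considered in Theorems 3.1 and 3.2. If $f$ is piecewise constant with respect to finitely many hyperplanes, then $f$ is a network on $I^d$. If $f$ vanishes near the boundary of $I^d$, then $f=0$.*

So these closures contain no characteristic function of a box or a ball lying in the interior of the cube. This strengthens the theorem of Chui et al. for such boxes: it is enough to bound the number of values, instead of the number of units.

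Some restriction on $p$ is necessary in Theorem 3.1.

**Theorem 3.4** *Let $d\ge2$, $h>0$ and $0<p<1$. Then $cl_{\mathcal L_p}(\mathcal Q_d(h))$ consists of all functions in $\mathcal L_p(I^d)$ with values in $h\mathbb Z$.*

In particular, an integer network can equal $f_0$ outside a set of arbitrarily small measure $\varepsilon$. By Theorem 2.1, its error somewhere on that set must exceed $1/(20\sqrt\varepsilon)$.

## 4 Comparison with other types of networks

The lower bounds are not peculiar to the Heaviside function. If $\psi:\mathbb R\to\mathbb Z$ is measurable and locally bounded, then $\psi(v\cdot x+b)\in cl_{\mathcal L_p}(\mathcal Q_d(1))$ for every finite $p$. Hence Theorem 2.1, Theorem 2.2(i) and the necessity in Theorem 3.1 hold for any such activation functions, which may differ from unit to unit.

Radial units behave differently. By Vitali's covering theorem, every open subset of $I^d$ is, up to a null set, a disjoint union of balls. So integer combinations of characteristic functions of balls are dense among the integer-valued functions in $\mathcal L_p(I^d)$, for every finite $p$. A second hidden layer also removes the obstruction, since

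$$f_0(x)=\vartheta\big(\vartheta(x_1-\tfrac12)+\vartheta(x_2-\tfrac12)-2\big).$$

Kůrková (1994) asked when $n$ units of one type can be replaced by $r(n)$ units of another, with $r$ allowed to grow arbitrarily fast. With integer output weights, no number of perceptrons in one layer replaces these three to within $\mathcal L_2$-error $1/20$.

This obstruction is invisible on finite samples. Thin slabs isolate the sample points, so $\mathcal Q_d(h)$ interpolates all data with values in $h\mathbb Z$.

## 5 Mathematical proofs

We write $B(a,r)$ for an open ball, $B_r=B(0,r)$, and $\hat F(\xi)=\int F(x)e^{-ix\cdot\xi}dx$. Constants $C$ may change from line to line.

Let $K_t$ be the distribution on $\mathbb R^d$ with Fourier transform $2\cos(t|\xi|)$, and put $W_tF=K_t*F$. Then $\frac12W_tF$ solves the wave equation with initial value $F$ and initial velocity zero. We use two classical facts (Courant and Hilbert, 1962, Chapter VI). First, $K_t$ is supported in $\{|x|\le|t|\}$, so $W_t$ acts on all distributions. Second, for $d=2$ Poisson's formula gives

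$$K_t(x)=-\frac t\pi\,(t^2-|x|^2)^{-3/2}\qquad\text{on the open disc }|x|<t. \tag{1}$$

**Lemma 5.1** *For a unit vector $e$ and a locally integrable $\phi$,*

$$W_t[\phi(e\cdot x)]=\phi(e\cdot x+t)+\phi(e\cdot x-t).$$

*Consequently $W_t$ maps $\mathcal Q_d(h)$ into itself. Also, for locally square integrable $F$,*

$$\|W_tF\|_{\mathcal L_2(B(a,r))}\le2\,\|F\|_{\mathcal L_2(B(a,r+|t|))}.$$

*Proof.* The image of $K_t$ under $x\mapsto e\cdot x$ has Fourier transform $2\cos(t\sigma)$, so it is the sum of unit masses at $t$ and $-t$. This proves the identity. For the inequality, replace $F$ by zero outside the larger ball and apply Plancherel's theorem. ∎

A finite family of oriented hyperplanes cuts an open convex set $U$ into cells. A function that is constant on the cells has a *jump* across each facet shared by two cells. The following lemma is an elementary companion to the balance condition.

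**Lemma 5.2** *For such a function $f$, the following are equivalent:*

*(a) $f$ is a network on $U$;*

*(b) $f$ is a network near each point of $U$;*

*(c) for each hyperplane $H$ of the family, the jump of $f$ has the same value $w_H$ across all facets in $H$.*

*If these hold and $f$ has values in $h\mathbb Z$, then $f$ agrees on $U$ with an element of $\mathcal Q_d(h)$.*

*Proof.* Clearly (a) implies (b). The jump of a network is constant along each hyperplane, and $H\cap U$ is connected, so (b) implies (c). Assume (c), and let $\vartheta_H$ be the characteristic function of the positive side of $H$. Then $f-\sum_Hw_H\vartheta_H$ has equal values on adjacent cells, so it is constant. If $f$ has values in $h\mathbb Z$, then the jumps and this constant lie in $h\mathbb Z$. ∎

### Proof of Theorem 2.1

Fixing $x_3,\dots,x_d$ reduces the claim to $d=2$. Move the centre of the square to the origin and put $t=1/4$. With $s_i=\operatorname{sgn}x_i$, we have $f_0=\frac14(1+s_1+s_2+s_1s_2)$. We claim that

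$$W_tf_0(x)=\frac12-\frac1\pi\arctan\frac{x_1x_2}{t\sqrt{t^2-|x|^2}}\qquad\text{on }B_t. \tag{2}$$

By Lemma 5.1, $W_t1=2$ and $W_ts_i=0$ on $B_t$. The distribution $\frac14W_t(s_1s_2)$ is odd in each variable, and its mixed derivative $\partial_1\partial_2$ is $K_t$. The arctangent in (2) is odd in each variable and has mixed derivative $t(t^2-|x|^2)^{-3/2}$.

By (1), the difference $T$ of the two sides of (2) is therefore odd in each variable, with $\partial_1\partial_2T=0$. Then $\partial_2T$ is independent of $x_1$ and odd in $x_1$, so it vanishes. The same argument in $x_2$ gives $T=0$.

For $g\in\mathcal Q_2(h)$, the function $W_tg$ has values in $h\mathbb Z$. Since $B_{2t}$ lies in the square, Lemma 5.1 gives

$$4\|f_0-g\|_2^2\ \ge\ \int_{B_t}\operatorname{dist}\big(W_tf_0(x),h\mathbb Z\big)^2dx. \tag{3}$$

If $|x|^2\le(2\sqrt2-2)t^2$, then $|x_1x_2|\le|x|^2/2\le t\sqrt{t^2-|x|^2}$, so $W_tf_0(x)\in[\frac14,\frac34]$. Hence

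$$E_1(f_0)\ge\frac1{32}\sqrt{\pi(2\sqrt2-2)}>\frac1{20}.$$

On the square $[t/4,t/2]^2$, the derivative $|\partial_1W_tf_0|$ lies between two positive constants. The integral of $\operatorname{dist}(y,h\mathbb Z)^2$ over an interval of length $l$ is at least a constant times $l\min(l,h)^2$. Changing variables on each horizontal segment of this square, we find that the right side of (3) is at least a constant times $h^2$. ∎

### Proof of Theorem 2.2

The main step is an inequality that is linear in $g$ on the left and quadratic on the right. We repeatedly use the fact that $|n|\le n^2$ for integers $n$.

**Lemma 5.3** *There is an absolute constant $C$ such that, for all $g\in\mathcal Q_2(1)$ and $\phi\in C_c^\infty(B_{1/2})$,*

$$\Big|\int\phi g\Big|\le C\Big(\int|\phi|\Big)^{1/2}\Big(\int|\Delta\phi|\Big)^{1/2}\int_{B_3}g^2 .$$

*Proof.* Let $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$. For $0<\delta\le1$ put $A_\theta(s,y)=se_\theta+\delta ye_\theta^\perp$. This map has determinant $\delta$ and sends $B_2$ into itself. Note that

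$$\big|\{\theta\in[0,2\pi];\ |x\cdot e_\theta^\perp|\le2\delta\}\big|\le C\delta/|x|. \tag{4}$$

*Step 1.* We prove that, uniformly in $\delta$,

$$\int_0^{2\pi}\!\int_{B_{1/4}}|W_1(g\circ A_\theta)|^2\,ds\,dy\,d\theta\le C\int_{B_2}g^2. \tag{5}$$

The left side depends only on $g\chi_{B_2}$. Write $g\chi_{B_2}=g_1+g_2$ with $g_1=g\chi_{B_{1/4}}$. By Lemma 5.1, the inner integral for $g_2$ is at most

$$4\delta^{-1}\int_{|x\cdot e_\theta^\perp|\le2\delta}g_2^2.$$

Since $g_2$ vanishes on $B_{1/4}$, estimate (4) bounds its contribution as required.

The function $g_1\circ A_\theta$ is supported in $|s|\le1/4$. Choose an even $\zeta\in C_c^\infty(-1,1)$ equal to $1$ near $[-\frac12,\frac12]$. In computing $W_1(g_1\circ A_\theta)$ on $B_{1/4}$, we may replace $K_1$ by $\zeta(s)K_1$. The Fourier transform of this kernel is

$$M(\sigma,\eta)=\frac1\pi\int\hat\zeta(\sigma-\lambda)\cos\sqrt{\lambda^2+\eta^2}\,d\lambda .$$

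We claim that

$$|M(\sigma,\eta)|\le C\min(1,|\eta/\sigma|). \tag{6}$$

Boundedness is clear, and by symmetry we may take $\sigma>0$. Put $q(\lambda)=\sqrt{\lambda^2+\eta^2}-|\lambda|$, so that $0\le q\le|\eta|$. Then

$$\big|\cos\sqrt{\lambda^2+\eta^2}-\cos(\lambda+q(\sigma))\big|\le4|\lambda-\sigma|\,|\eta|/\sigma .$$

For $\lambda\ge\sigma/2$ this follows from $|q'(\lambda)|\le|\eta|/\lambda$. For $\lambda<\sigma/2$ it holds because both cosines are within $|\eta|$ of $\cos\lambda$. Since $\zeta(\pm1)=0$, we have $\int\hat\zeta(\sigma-\lambda)\cos(\lambda+q(\sigma))\,d\lambda=0$. The rapid decay of $\hat\zeta$ now gives (6).

By Plancherel's theorem, the contribution of $g_1$ to (5) is at most

$$C\delta^{-1}\int|\hat g_1(\xi)|^2\int_0^{2\pi}|M(\xi\cdot e_\theta,\ \delta\,\xi\cdot e_\theta^\perp)|^2\,d\theta\,d\xi .$$

By (6), the inner integral is at most $C\int_0^{2\pi}\min(1,\delta^2\tan^2\theta)\,d\theta\le C\delta$. This proves (5).

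*Step 2.* Fix a nonzero radial $\omega\in C_c^\infty(B_{1/4})$ with $0\le\omega\le1$. The function $\Psi=W_1\omega$ is smooth and supported in $B_{5/4}$. Put

$$\gamma(y)=\Psi(0,y),\qquad \Phi(x)=\int_0^{2\pi}\gamma(x\cdot e_\theta^\perp)\,d\theta .$$

The function $\Phi$ is smooth and radial, and $\Phi(0)<0$ by (1). Taking Fourier transforms shows that

$$\int\Psi(s,y)\,dy=\int\big(\omega(s+1,y)+\omega(s-1,y)\big)\,dy.$$

Thus $\int\gamma=0$, and for $|x|\ge2$,

$$\Phi(x)=2\int\gamma(y)(|x|^2-y^2)^{-1/2}dy=O(|x|^{-3}).$$

Since $W_1(g\circ A_\theta)$ is integer-valued,

$$\Big|\int\Psi(A_\theta^{-1}x)g(x)\,dx\Big|=\delta\Big|\int\omega\,W_1(g\circ A_\theta)\Big|\le\delta\int_{B_{1/4}}|W_1(g\circ A_\theta)|^2 .$$

The difference $\Psi(A_\theta^{-1}x)-\gamma(x\cdot e_\theta^\perp/\delta)$ is bounded by $C|x|$ and vanishes unless $|x\cdot e_\theta^\perp|\le2\delta$. By (4), its integral over $\theta$ is $O(\delta)$, uniformly in $x$. Integrating the last display over $\theta$, and using (5) and $|g|\le g^2$, we obtain

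$$\Big|\int_{B_2}\Phi(x/\delta)g(x)\,dx\Big|\le C\delta\int_{B_2}g^2.$$

It follows that

$$\Big|\int_{B_3}\Phi\Big(\frac{x-z}\delta\Big)g(x)\,dx\Big|\le C\delta\int_{B_3}g^2\qquad\text{for all }\delta>0,\ |z|\le\tfrac12+\delta. \tag{7}$$

Indeed, for $\delta\le1/2$ we apply the preceding estimate on $B(z,2)\subseteq B_3$ and use the decay of $\Phi$ elsewhere. For $\delta>1/2$, boundedness of $\Phi$ suffices.

*Step 3.* We expand $\phi$ by the reproducing formula of Calderón (1964). Choose a radial $\kappa_0\in C_c^\infty(B_1)$ with $\int\Phi\kappa_0=-1/(2\pi)$, and put $\kappa=\Delta\kappa_0$. Plancherel's theorem in polar coordinates gives

$$\int_0^\infty\hat\Phi(\delta\xi)\,\hat\kappa(\delta\xi)\,\frac{d\delta}\delta=1\qquad(\xi\ne0).$$

Put $\phi^{[\delta]}=\phi*\delta^{-2}\kappa(\cdot/\delta)$. By Fourier inversion,

$$\phi(x)=\int_0^\infty\!\!\int\Phi\Big(\frac{x-z}\delta\Big)\phi^{[\delta]}(z)\,dz\,\frac{d\delta}{\delta^3}.$$

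The integral converges absolutely, uniformly in $x$, because $\Phi$ is integrable and $\sup|\phi^{[\delta]}|=O(\min(\delta^2,\delta^{-2}))$.

Let $N_0=\int|\phi|$ and $N_2=\int|\Delta\phi|$. The function $\phi^{[\delta]}$ is supported in $B_{1/2+\delta}$, and $\int|\phi^{[\delta]}|\le C\min(N_0,\delta^2N_2)$. By (7),

$$\Big|\int\phi g\Big|\le C\int_0^\infty\min(N_0,\delta^2N_2)\frac{d\delta}{\delta^2}\int_{B_3}g^2=2C\sqrt{N_0N_2}\int_{B_3}g^2 .\qquad∎$$

To prove (i), fix $x_3,\dots,x_d$ and rescale the disc inscribed in $I^2$ to $B_3$. For small $\delta$, the resulting section $\phi$ of $F_\delta$ is supported in $B_{1/2}$. It satisfies $N_0N_2\le C\delta^2$, with $C$ depending only on $F$. Apply Lemma 5.3 to the section of $g/h$ and integrate over the fixed variables. This gives

$$\Big|\int_{I^d}F_\delta\,g\Big|\le C\,\frac\delta h\,\|g\|_2^2 .$$

When $\delta/h$ is small enough, the right side is at most $\frac14\|g\|_2^2$. Expanding $\|F_\delta-g\|_2^2$ proves (i).

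To prove (ii), write Fourier inversion in polar coordinates:

$$F(x)=\int_0^\pi\gamma_\theta(x\cdot e_\theta)\,d\theta,\qquad\gamma_\theta(s)=\frac1{4\pi^2}\int_{\mathbb R}|\lambda|\,\hat F(\lambda e_\theta)\,e^{i\lambda s}d\lambda .$$

The function $\gamma_\theta(s)$ is real and jointly continuous. The second derivative of $|\lambda|\hat F(\lambda e_\theta)$ is a measure of uniformly bounded mass, so $|\gamma_\theta(s)|\le C/(1+s^2)$. Therefore

$$\int_{I^2}\big|\gamma_\theta((x-o)\cdot e_\theta/\delta)\big|\,dx\le C\delta.$$

Given $\varepsilon>0$, replace the integral over $\theta$ by a Riemann sum, and each $\gamma_\theta$ by a step function. We obtain finitely many strips $S_j$ and real numbers $a_j$ with

$$\Big\|F_\delta-\sum a_j\chi_{S_j}\Big\|_2\le\varepsilon,\qquad\sum|a_j|\,|S_j\cap I^2|\le C\delta+\varepsilon .$$

Round each $a_j$ independently at random to one of the two neighbouring multiples of $h$, keeping its mean equal to $a_j$. The variance is at most $h|a_j|$. The rounded sum belongs to $\mathcal Q_2(h)$, and its expected squared error is at most $\varepsilon^2+h(C\delta+\varepsilon)$. Let $\varepsilon\to0$. ∎

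### Proof of Corollary 2.3

For smooth compactly supported $F$, both limits follow from Theorem 2.2. The map $F\mapsto\delta^{-d/2}E_h(F_\delta)$ is $1$-Lipschitz on $\mathcal L_2(\mathbb R^d)$, so they extend by density. ∎

### Proof of Theorem 3.1

If $f$ is locally in $\mathcal Q_d(h)$, then $f(o+\lambda(x-o))$ agrees on $I^d$ with an element of $\mathcal Q_d(h)$ for $0<\lambda<1$. These functions tend to $f$ in $\mathcal L_p$ as $\lambda\to1$.

For the converse we may assume $h=1$ and $p=2$. Then $f$ is integer-valued. Let the closure of $B(x_0,3r)$ lie in the open cube, and put $D=B(x_0,r)$ and $J=(-2r,2r)$. It suffices to show that $f$ is a network on $D$. Indeed, any interior closed cube is covered by finitely many such balls. On that cube $f$ is then piecewise constant with respect to finitely many hyperplanes, and Lemma 5.2 applies.

*Step 1: at almost every point, the wave is a step function of time.* Multiplying $f$ by a smooth cutoff gives a bounded, compactly supported function $F$ of bounded variation that equals $f$ on $B(x_0,3r)$. Let $u(x,t)$ be a jointly measurable version of $W_tF(x)$. By Lemma 5.1, for $t\in J$ the function $u(\cdot,t)$ is an $\mathcal L_2(D)$-limit of integer-valued functions. So $u$ is integer-valued almost everywhere on $D\times J$.

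We have $\int|F(x+y)-F(x)|^2dx\le C|y|$. Averaging over a Gaussian $y$ with covariance $s^2$ times the identity gives

$$\int\min(1,s^2|\xi|^2)\,|\hat F(\xi)|^2d\xi\le Cs\qquad(s>0).$$

Hence $\int|u(x,t+s)-u(x,t)|^2dx\le Cs$ for every $t$. Since $u$ is integer-valued on $D\times J$,

$$\int_D\int_{-2r}^{2r-s}|u(x,t+s)-u(x,t)|\,dt\,dx\le Cs .$$

By Fatou's lemma, for almost every $x\in D$ the difference quotients of $u(x,\cdot)$ are bounded in $\mathcal L_1$ along a sequence $s\to0$. Thus $u(x,\cdot)$ has bounded variation on $J$. Being integer-valued, it is a step function with finitely many jumps.

For $\varphi\in C_c^\infty(J)$ put $U_\varphi=-\int W_tF\,\varphi'(t)\,dt$. Its Fourier transform is $\hat F$ times a rapidly decreasing function. So $U_\varphi$ is smooth, each value $U_\varphi(x)$ depends continuously on $\varphi$, and

$$\Delta U_\varphi=U_{\varphi''}. \tag{8}$$

Using a countable dense set of test functions, we find that for almost every $x\in D$,

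$$U_\varphi(x)=\sum_{j=1}^Nw_j\,\varphi(t_j(x))\qquad\text{for all }\varphi\in C_c^\infty(J). \tag{9}$$

Here $t_j(x)$ are the jump times, and the nonzero integers $w_j$ are the jumps.

*Step 2: the jump times are affine to infinite order.* For each such $x$, enclose the $t_j(x)$ in the interiors of disjoint closed intervals $J_j\subset J$ with rational endpoints. There are countably many possibilities for $N$, the $w_j$ and the $J_j$. Hence these data are constant on a measurable set $E\subseteq D$ of positive measure. The case $N=0$ is allowed.

After removing a null set, every point of $E$ is a density point. If a smooth function vanishes on $E$, then so does its gradient, since otherwise its zero set would locally be a hypersurface. By induction, all its derivatives vanish on $E$.

Choose $\varphi_j\in C_c^\infty(J)$ equal to $t$ on $J_j$ and to zero on the other intervals. The smooth function $\tau_j=U_{\varphi_j}/w_j$ equals $t_j$ on $E$. By (9), $U_\varphi-\sum w_j\varphi(\tau_j)$ vanishes on $E$ with all its derivatives. Now (8) gives, on $E$,

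$$\sum_jw_j\Big[\varphi''(\tau_j)\big(|\nabla\tau_j|^2-1\big)+\varphi'(\tau_j)\,\Delta\tau_j\Big]=0 .$$

The numbers $\tau_j(x)$ are distinct and $\varphi$ is arbitrary. So $|\nabla\tau_j|^2-1$ and $\Delta\tau_j$ vanish on $E$, again with all derivatives. The identity

$$\tfrac12\Delta|\nabla\tau_j|^2=\sum_{i,l}(\partial_i\partial_l\tau_j)^2+\nabla\tau_j\cdot\nabla\Delta\tau_j$$

shows that the Hessian of $\tau_j$ vanishes on $E$. Hence so do all higher derivatives.

*Step 3: one point determines the function on a ball.* Fix $a\in E$ and put

$$\ell_j(x)=\tau_j(a)+\nabla\tau_j(a)\cdot(x-a),\qquad G=\tfrac12\sum_jw_j\,\vartheta(-\ell_j),\qquad R=F-G .$$

By Step 2, $U_\varphi-\sum w_j\varphi(\ell_j)$ vanishes to infinite order at $a$. Since $|\nabla\ell_j|=1$, Lemma 5.1 gives

$$-\int W_tG\,\varphi'(t)\,dt=\tfrac12\sum_jw_j\big(\varphi(\ell_j)-\varphi(-\ell_j)\big).$$

Thus, for every odd $\varphi\in C_c^\infty(J)$, the function $\int W_tR\,\varphi'(t)\,dt$ vanishes to infinite order at $a$.

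Let $\omega\in C_c^\infty(B_{2r})$ be radial, and put $P(t)=\int_{\mathbb R^{d-1}}\omega(t,y)\,dy$. Then $\varphi=P'$ is odd and belongs to $C_c^\infty(J)$. Comparing Fourier transforms gives $\int K_t\,P''(t)\,dt=2\Delta\omega$. Therefore the distribution $T=(\Delta R)(a+\cdot)$ annihilates all derivatives of all such $\omega$.

We finish with the classical uniqueness argument for spherical means (Courant and Hilbert, 1962, Chapter VI). Let $\mathcal K$ be the set of smooth functions on $\mathbb R$ that vanish on a neighbourhood of $[4r^2,\infty)$. Every member of $\mathcal K$ is the derivative of a member of $\mathcal K$. For a polynomial $\Pi$ and $\kappa\in\mathcal K$,

$$2y_i\,\Pi(y)\,\kappa'(|y|^2)=\partial_i\big[\Pi(y)\kappa(|y|^2)\big]-(\partial_i\Pi)(y)\,\kappa(|y|^2).$$

By induction on the degree, every $\Pi(y)\kappa(|y|^2)$ is a linear combination of derivatives of radial test functions on $B_{2r}$. So all moments of the compactly supported distribution $\kappa(|y|^2)T$ vanish, and this distribution is zero.

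Thus $R$ is harmonic on $B(a,2r)$. This ball lies in $B(x_0,3r)$, so $R$ has values in $\frac12\mathbb Z$ there and must be constant. Since $D\subseteq B(a,2r)$, the function $f$ is a network on $D$. ∎

### Proof of Theorem 3.2

Sufficiency follows by dilation, as in the preceding proof. For necessity, let $g_n\in\mathcal V_d(m)$ tend to $f$ in $\mathcal L_p$, and hence in measure.

Label the cells of $g_n$ by $1,\dots,m$, so that $g_n$ equals $y_{n,i}$ on the cells with label $i$. Put $y_{n,i}=0$ for unused labels. For $y\in\mathbb R^m$, let $g_n^y$ equal $y_i$ on the cells with label $i$. By Lemma 5.2, the vectors $y$ for which $g_n^y$ is a network are the solutions of a system of equations of the form

$$y_i-y_j=y_{i'}-y_{j'}. \tag{10}$$

Only finitely many such systems exist. Pass to a subsequence on which the system is fixed, and on which each $y_{n,i}$ either converges or tends to infinity in absolute value. In the latter case, the total measure of the cells with label $i$ tends to zero.

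The projection of the solution space onto the convergent coordinates is a linear subspace, hence closed. So some solution $y$ has $y_i=\lim y_{n,i}$ in all those coordinates. Then $g_n^y\to f$ in measure. It follows that $f$ has values in $Y=\{y_1,\dots,y_m\}$ and that the measure of $\{g_n^y\ne f\}$ tends to zero.

The additive group generated by $Y$ is free abelian of finite rank. Let $\beta_1,\dots,\beta_q$ be a basis, with coordinate homomorphisms $\pi_1,\dots,\pi_q$ into $\mathbb Z$. Each $\pi_l$ preserves the equations (10), so $\pi_l\circ g_n^y\in\mathcal Q_d(1)$ by Lemma 5.2. These functions are uniformly bounded, so they converge to $\pi_l\circ f$ in $\mathcal L_2$.

The limit is regular, because $\pi_l$ is Lipschitz on the finite set $Y$. By Theorem 3.1, it is locally in $\mathcal Q_d(1)$. Hence $f=\sum_l\beta_l\,\pi_l\circ f$ is locally in $\mathcal P_d(\vartheta)$. ∎

### Proof of Corollary 3.3

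The first assertion follows from the two theorems and Lemma 5.2. For the second, take a closed cube in $(0,1)^d$ whose interior contains the support of $f$. On this cube $f$ is a network. Since $d\ge2$, every hyperplane meeting its interior also meets the open part where $f=0$. All jumps therefore vanish, and $f=0$. ∎

### Proof of Theorem 3.4

Limits of functions with values in $h\mathbb Z$ have values in $h\mathbb Z$. For the converse, take $h=1$. Step 1 adapts Besicovitch's construction, in the binary form of Keich (1999). The use of thin sets that overlap heavily in one region and are disjoint in another goes back to Fefferman (1971).

*Step 1.* Use coordinates $(t,y)$ in the plane. Fix $L\ge1$ and $\tau>0$. For $0\le j\le n$ and $\nu\in\{0,1\}^n$, put

$$\alpha_j(t)=\Big(1-\frac jn\Big)Lt+\frac jn(\tau-t),\qquad\ell_\nu(t)=\sum_{j=1}^n\nu_j2^{-j}\alpha_j(t),$$

$$g_n(t,y)=\sum_\nu\Big[\vartheta\big(y-\ell_\nu(t)\big)-\vartheta\big(y-\ell_\nu(t)-2^{-n}\alpha_n(t)\big)\Big].$$

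Then $g_n\in\mathcal Q_2(1)$. For fixed $t$ it is, up to sign, a sum of characteristic functions of $2^n$ intervals with total length $|\tau-t|$. We consider three ranges of $t$.

For $\tau/(L+1)\le t\le\tau$, we have $L\tau\ge\alpha_1\ge\dots\ge\alpha_n\ge0$. Hence

$$2^{-j}\alpha_j\ge\sum_{i>j}2^{-i}\alpha_i+2^{-n}\alpha_n,$$

and the intervals are disjoint. On this strip, $g_n$ is the characteristic function of a set $E_n\subseteq[0,\tau]\times[0,L\tau]$. Its area is

$$\mu=\frac{\tau^2L^2}{2(L+1)^2},$$

which does not depend on $n$.

On the strip $0<t<\tau/(L+1)$, we have $\iint|g_n|^p\le\iint|g_n|\le\tau^2/(L+1)\le4\mu/L$.

For $t\notin(0,\tau)$, we have $\alpha_0\alpha_n\le0$. Put $\Lambda=|\alpha_0-\alpha_n|$. There is a $j$ with $|\alpha_j|\le\Lambda/n$, and then $|\alpha_i|\le(i-j+1)\Lambda/n$ for $i\ge j$. All intervals with given $\nu_1,\dots,\nu_j$ lie within distance $4\cdot2^{-j}\Lambda/n$ of one point. So the support of $g_n(t,\cdot)$ has measure at most $8\Lambda/n$. By Hölder's inequality,

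$$\int|g_n(t,y)|^p\,dy\le(8\Lambda/n)^{1-p}|\tau-t|^p .$$

This tends to zero uniformly for bounded $t$. Consequently, for every bounded measurable set $B$ and all sufficiently large $n$,

$$\int_B|g_n-\chi_{E_n}|^p\le5\mu/L. \tag{11}$$

*Step 2.* Fix a disc $B$ and put $\rho(f)=\inf\{\int_B|f-g|^p;\ g\in\mathcal Q_2(1)\}$. This functional is even and subadditive. Let $c\le1$ be the supremum of $\rho(\chi_S)/|S|$ over all squares $S$. Approximation by integer combinations of characteristic functions of disjoint squares gives

$$\rho(f)\le c\int|f|\le c\int f^2 \tag{12}$$

for every integrable integer-valued $f$ on the plane.

Fix $S$ and $L$. For small $\tau$, use (11) to choose $n$ such that $\rho(\chi_{E_n+z})\le5\mu/L$ for all $z\in S$. Let $N=\lfloor|S|/(2\mu)\rfloor$. Take independent uniform points $z_1,\dots,z_N\in S$, and put $X=\sum_i\chi_{E_n+z_i}$. Then $\rho(X)\le5|S|/(2L)$.

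As $\tau\to0$, the mean $\mathbb EX=N|S|^{-1}\chi_{E_n}*\chi_S$ tends to $\frac12\chi_S$ in $\mathcal L_2(\mathbb R^2)$. Also $\int\operatorname{Var}X\le N\mu\le|S|/2$. So some choice of the points gives

$$\int(\chi_S-X)^2\le\big(\tfrac34+o(1)\big)|S|.$$

Applying (12) to $\chi_S-X$ and letting $\tau\to0$, we get $\rho(\chi_S)\le\big(\frac34c+\frac5{2L}\big)|S|$. Since $S$ and $L$ are arbitrary, $c\le\frac34c$, and thus $c=0$. In particular, $\vartheta(x_1)\vartheta(x_2)$ is an $\mathcal L_p$-limit of elements of $\mathcal Q_2(1)$ on every disc.

*Step 3.* Let $\mathcal G$ be the set of functions on $\mathbb R^d$ that are $\mathcal L_p$-limits of elements of $\mathcal Q_d(1)$ on every ball. It is a group, and it is invariant under invertible affine changes of variables. We show by induction on $j\le d$ that it contains every product of $j$ perceptrons with linearly independent weight vectors.

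The case $j=1$ is clear. For $j+1$ factors, an affine change reduces the product to $\vartheta(x_1)\cdots\vartheta(x_{j+1})$. On a given ball, approximate $\vartheta(x_1)\vartheta(x_2)$ by some $g\in\mathcal Q_2(1)$. The function $g(x_1,x_2)\,\vartheta(x_3)\cdots\vartheta(x_{j+1})$ is an integer combination of products of at most $j$ perceptrons with independent weight vectors. It therefore belongs to $\mathcal G$, which completes the induction.

So $\mathcal G$ contains the characteristic functions of all orthants, and hence of all boxes. Their integer combinations are dense among the integer-valued functions in $\mathcal L_p(I^d)$. ∎
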